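# A short proof of the Sandal–Berge error bound: Feedback harvesting with small discounting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sandal and Berge approximate the optimal harvest of a single stock with quadratic utility by shifting the zero-discount feedback rule. They state that the relative error is $\mathcal O(\delta^2)$ in the discount rate $\delta$. We prove this from one identity and one differential inequality, assuming that the sustainable utility has a positive, non-degenerate maximum and that the path avoids the moratorium region. Their sign conditions on the residual and on marginal utility are not needed, and the stock may start on either side of equilibrium. Under their conditions the same identity returns their explicit bound, with no non-degeneracy assumption. An example shows that the order $\delta^2$ can fail at a degenerate maximum.

**Contents**

1. Introduction
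2. A Class of Harvesting Problems
3. Bounds on Accuracy
4. Two Examples
5. Summary and Conclusions

## 1 Introduction

A closed form harvesting rule is useful only if we know how much value it loses. Sandal and Berge [1] study this question through the principle of extension, which is due to Krotov [2]. Their development leads up to an $\mathcal O(\delta^2)$ bound on the relative error of a shifted zero-discount rule [1, Proposition 5.2]. We take this as their main theorem. Their proof fits a bounding function to the shifted rule, assumes that its residual has a sign, and estimates the residual along the path below equilibrium.

We compare every process with the zero-discount rule instead. A deviation from this rule has a quadratic cost, while discounting rewards it by at most $\delta$ times its size, up to a term of order $\delta^2$. The net gain is therefore $\mathcal O(\delta^2)$.

The ingredients have precedents. Completing the square, and the residual left by the zero-discount rule, appear in [1, Sec. 5.1]. Our differential inequality is a Lyapunov estimate of the input-to-state type [3]. Ni [4] uses the same integration by parts as we do, followed by estimates near hyperbolic orbits, to find convergence rates of value functions as the discount vanishes. A short comparison argument for such a rate is given in [5, Sec. 3]. That small perturbations have a second order cost is a familiar principle, see [6]. Later work by Sandal and Berge [7] and Sandal [8] treats iterative schemes with error bounds; we know it only from the abstracts. No result from these papers is used in our proofs.

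Sec. 2 states the problem, and Sec. 3 contains the proofs. Sec. 4 examines the assumptions through two examples, and Sec. 5 summarizes.

## 2 A Class of Harvesting Problems

Let $X\subseteq[0,1]$ be a compact interval. Let $g,\gamma,\Gamma$ be continuous on $X$, with $0<\Gamma_-\le\Gamma\le\Gamma_+$, and let $\delta>0$.

**Definition 2.1 Admissible processes.** *A process $v=(x,u)$ from $a\in X$ consists of a measurable harvest $u\ge0$ and a locally absolutely continuous path $x$ in $X$, with $x(0)=a$ and $\dot x=g(x)-u$. Its value is*

$$J(v)=\int_0^\infty e^{-\delta t}\,\Pi(x,u)\,dt,\qquad \Pi(x,u)=\gamma(x)u-\Gamma(x)u^2 .$$

*The supremum of these values is $V(a)$.*

As in [1], the sustainable utility and the marginal utility at rest are

$$S=\gamma g-\Gamma g^2,\qquad \mu=\gamma-2\Gamma g .$$

Let $x^*$ maximize $S$, and let $x^{**}$ maximize $S(x)-\delta\int_{x^*}^x\mu$, both over $X$. Stars on a function denote its values at these points.

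**Definition 2.2 The two rules.** *The zero-discount rule $u_0$ and the shifted rule $\tilde u$ are given by*

$$w=\operatorname{sgn}(x^*-x)\sqrt{\frac{S^*-S}{\Gamma}},\qquad u_0=g-w,\qquad \Delta=w(x^{**}),\qquad \tilde u=\max\{0,u_0+\Delta\}.$$

*We write $\tilde v$ for an admissible process from $a$ that follows $\tilde u$. Its relative error is $\epsilon=\delta\,(V(a)-J(\tilde v))/S^{**}$.*

Thus $w$ is the velocity of the stock under $u_0$. It points towards $x^*$, and $\Gamma^{**}\Delta^2=S^*-S^{**}$.

The bounding function and the residual of [1, Eqs. (88), (90)] are

$$W(x)=\frac{S^{**}}{\delta}+\int_{x^{**}}^x\Pi_u(s,\tilde u(s))\,ds,\qquad \mathcal P=S-\delta W+\Gamma(g-\tilde u)^2 .$$

Proposition 5.2 of [1] asserts that $\epsilon=\mathcal O(\delta^2)$ if

$$0\le\Delta\le u_0\quad\text{and}\quad \mathcal P\le0\qquad\text{on an interval }\tilde X\ni x^{**}. \tag{1}$$

The proof there treats paths in $\tilde X$, and also uses $x\le x^{**}$ and $\Pi_u\ge0$ for the shifted rule. With $\bar\Gamma=\sup_{\tilde X}\Gamma$ it reaches

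$$\epsilon\le\frac{2\bar\Gamma\delta\Delta+(\bar\Gamma-\Gamma^{**})\Delta^2}{S^{**}}, \tag{2}$$

and it then takes $\Delta=\mathcal O(\delta)$ for granted. This last step needs a non-degeneracy assumption (Sec. 4.2), which we make explicit. Put

$$\lambda=\Pi_u(x,u_0)=\mu+2\Gamma w,\qquad \Lambda(x)=\int_{x^*}^x\lambda .$$

**Definition 2.3 Non-degeneracy.** *The maximum of $S$ is non-degenerate if there is a constant $A$ such that $|\Lambda|\le A|w|$ on $X$.*

The condition does not involve $\delta$. If $S^*-S\ge c\,(x-x^*)^2$ for some $c>0$, it holds with $A=\sqrt{\Gamma_+/c}\,\max|\lambda|$. In particular it holds when $S$ is $C^2$, its maximizer is unique, and $S''(x^*)<0$.

## 3 Bounds on Accuracy

### 3.1 An equivalent representation

We use the time average $\langle f\rangle=\delta\int_0^\infty e^{-\delta t}f\,dt$, so that $\langle1\rangle=1$ and $\delta J=\langle\Pi\rangle$. Processes with $\langle u^2\rangle=\infty$ have $J=-\infty$ and are discarded. For the others, integration by parts gives, for every Lipschitz function $F$,

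$$\Big\langle \frac{d}{dt}F(x)\Big\rangle=\delta\,\big(\langle F(x)\rangle-F(a)\big). \tag{3}$$

**Proposition 3.1 Value of a process.** *Let $r=u-u_0(x)$ and $B=S^*+\delta\Lambda(a)$. Then*

$$\delta J(v)=B-\langle\Gamma r^2\rangle-\delta\langle\Lambda\rangle . \tag{4}$$

**Proof:** Substitute $u=g-\dot x$, and then use $S=S^*-\Gamma w^2$ and $r=w-\dot x$:

$$\Pi=S-\mu\dot x-\Gamma\dot x^2=S^*-\Gamma r^2-\lambda\dot x . \tag{5}$$

Take averages and apply Eq. (3) to $\Lambda$.

Q.E.D.

### 3.2 The second order bound

**Proposition 3.2 Main result.** *Suppose the maximum of $S$ is non-degenerate and $u_0\ge0$ along $\tilde v$. Then, for every $\delta>0$,*

$$\delta\,\big(V(a)-J(\tilde v)\big)\le C\delta^2,\qquad C=2A+\frac{A^2}{\Gamma_-}\Big(\frac54+\frac{\Gamma_+}{\Gamma_-}\Big).$$

*If $S^*>0$, it follows that $\epsilon=\mathcal O(\delta^2)$ as $\delta\to0$, uniformly in $a$.*

**Proof:** Along any process $\dot x=w-r$, and $w$ points towards $x^*$. Hence, almost everywhere,

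$$\frac{d}{dt}|x-x^*|\le|r|-|w| .$$

By Eq. (3) the left side has average at least $-\delta$. Therefore

$$|\langle\Lambda\rangle|\le A\langle|w|\rangle\le A\big(\delta+\langle|r|\rangle\big).$$

We insert this in Eq. (4), first for an arbitrary process and then for $\tilde v$, along which $|r|\le|\Delta|$:

$$\delta J(v)\le B+A\delta^2+\big\langle A\delta|r|-\Gamma_-r^2\big\rangle\le B+A\delta^2+\frac{A^2\delta^2}{4\Gamma_-}, \tag{6}$$

$$\delta J(\tilde v)\ge B-A\delta^2-A\delta|\Delta|-\Gamma_+\Delta^2 . \tag{7}$$

It remains to bound $\Delta$. The maximizing property of $x^{**}$, followed by $\int_{x^*}^{x^{**}}\Gamma w\le0$, gives

$$\Gamma^{**}\Delta^2=S^*-S^{**}\le-\delta\int_{x^*}^{x^{**}}\mu\le-\delta\Lambda(x^{**})\le A\delta|\Delta| .$$

Thus $|\Delta|\le A\delta/\Gamma_-$, and $S^{**}\to S^*$ as $\delta\to0$. Subtracting (7) from (6) completes the proof.

Q.E.D.

Of the conditions (1), only the consequence $u_0\ge0$ has been used.¹ The competing processes may range over all of $X$. The proof also shows that every admissible rule within $\mathcal O(\delta)$ of $u_0$ has relative error $\mathcal O(\delta^2)$.

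¹ As in [1], the path of $\tilde v$ is understood to stay in $\tilde X$. This is automatic for $a\in\tilde X$ and small $\delta$ if the data are $C^2$ and $x^*$ is a unique interior maximizer with $S''(x^*)<0$. Then $w$ is strictly decreasing near $x^*$ and bounded away from zero elsewhere. So $w-\Delta$ has the sign of $x^{**}-x$, and the path stays between $a$ and $x^{**}$.

### 3.3 The explicit bound

The order estimate is now proved. For completeness we also recover the constant in Eq. (2), under the assumptions used for it in [1]. The first half of the argument is the usual verification step, as in [1]. In the second half, Eq. (4) replaces their evaluation of the residual.

**Proposition 3.3 The bound of Sandal and Berge.** *Assume (1). Suppose $\tilde v$ stays in the part of $\tilde X$ where $x\le x^{**}$, and that $\Pi_u(x,\tilde u)\ge0$ on this part. Then every process $v$ from $a$ that stays in $\tilde X$ satisfies*

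$$\delta\,\big(J(v)-J(\tilde v)\big)\le2\bar\Gamma\delta\Delta+(\bar\Gamma-\Gamma^{**})\Delta^2 .$$

*Non-degeneracy is not required.*

**Proof:** Put $p=g-\tilde u$. On $\tilde X$ we have $W'=\mu+2\Gamma p=\lambda-2\Gamma\Delta$. Since $\dot x^2\ge2p\dot x-p^2$, Eq. (5) gives $\Pi\le\mathcal P+\delta W-W'\dot x$. Averaging, with $\mathcal P\le0$, we obtain

$$\delta J(v)\le\delta W(a)=S^*-\Gamma^{**}\Delta^2-\delta\int_a^{x^{**}}(\lambda-2\Gamma\Delta).$$

Along $\tilde v$ we have $r=\Delta$. We also have $\Lambda(x)\le\Lambda(x^{**})$, because $\lambda\ge W'\ge0$ between $x$ and $x^{**}$. So Eq. (4) gives

$$\delta J(\tilde v)\ge S^*-\bar\Gamma\Delta^2-\delta\int_a^{x^{**}}\lambda .$$

Subtract, and use $x^{**}-a\le1$.

Q.E.D.

## 4 Two Examples

The examples concern the scope of the assumptions and play no part in the proofs above. In both, $\Gamma=1$ and $y=x-\frac12$.

### 4.1 Logistic growth

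Let $X=[0,1]$, $g=x(1-x)$ and $\gamma=1$. Then

$$S=\tfrac3{16}-\tfrac12y^2-y^4,\qquad \mu=\tfrac12+2y^2,\qquad w=-y\sqrt{\tfrac12+y^2}.$$

The maximum is non-degenerate, $w$ is decreasing, and $u_0\ge0$ exactly when $x\ge\frac14$. For small $\delta$, Proposition 3.2 therefore covers every initial stock in $[\frac14,1]$.

Near $x^{**}$ the residual is $\mathcal P=S^*+\Delta^2-2\Delta w-\delta W$. At $x^{**}$ we have $y=\mathcal O(\delta)$, and

$$\mathcal P=0,\qquad \mathcal P'=S'-\delta\mu=0,\qquad \mathcal P''=-2\Delta w''-\delta(\mu'+2w')=\sqrt2\,\delta+\mathcal O(\delta^2).$$

Hence, for small $\delta$, the condition $\mathcal P\le0$ fails on both sides of $x^{**}$. The result of [1] does not reach this model.

### 4.2 A flat maximum

Let $X=[\frac14,\frac34]$, let $g$ be the positive root of $g^2+g=2-y^6$, and let $\gamma=1+2g$. Then $S=2-y^6$, $\mu=1$ and $w=-y^3$. Write $\delta=6h^5$ and $y=hz$. The point $x^{**}$ corresponds to $z=-1$, the shift is $\Delta=h^3$, and

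$$\mathcal P=h^6(z+1)^2\big[\,2(z-2)+3h^3(z^2-2z+3)\,\big].$$

So (1) holds on $-2\le z\le0$ when $h$ is small.

Start at $a=\frac12$ and use the time variable $\tau=h^2t$. Eqs. (3) and (5) give

$$J=\frac{2+5h^6}{\delta}-h^4\int_0^\infty e^{-6h^3\tau}\big(q(z)+z'^2\big)\,d\tau,\qquad q=z^6+6z+5 .$$

The shifted rule is $z'=-b$ with $b=z^3+1$. Compare it with the admissible rule $z'=-\sqrt q$. Both paths run from $0$ towards $-1$ and are independent of $h$. As $h\to0$, monotone convergence shows that their integrals tend to

$$\int_{-1}^0\Big(\frac qb+b\Big)dz\qquad\text{and}\qquad\int_{-1}^02\sqrt q\,dz ,$$

respectively. Both limits are finite, and the first is strictly larger because $b\not\equiv\sqrt q$. Thus $\epsilon$ is at least a positive constant times $\delta h^4$, which is of order $\delta^{9/5}$. The conditions (1) alone do not imply $\epsilon=\mathcal O(\delta^2)$.

## 5 Summary and Conclusions

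At a positive, non-degenerate maximum of the sustainable utility, the shifted rule has relative error $\mathcal O(\delta^2)$ along every path on which $u_0\ge0$. The proof uses the identity (4) and the fact that the zero-discount rule drives the stock towards $x^*$. It needs no bounding function fitted to the shifted rule, no sign of a residual or of marginal utility, and no derivatives of the data. Under the assumptions of Sandal and Berge, the same identity gives their explicit bound. Some non-degeneracy assumption must be added to their order statement, and Definition 2.3 supplies one.
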